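\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Sharp Threshold for Learning Latent Variable\\ Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent variable Gaussian graphical model (LVGGM) describes $p$ observed variables by a sparse conditional graph and $r$ hidden factors. It is usually fitted by maximum likelihood with an $\ell_1$ plus trace penalty. For a fixed graph of degree $d$, existing guarantees that this estimator separates the graph from the factors require $r\lesssim p/d$. We find the true limit when the latent subspace is uniformly random and the other parameters are arbitrary. For every graph with $s\ge p/2$ edges and degree at most $s^{1/4}/\log p$, there is a sharp transition at
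\[
r=p-(1+o(1))\sqrt{8s\log(p^2/s)} .
\]
With fewer latent variables, an explicit tuning recovers both components from polynomially many samples. With more, no tuning is consistent. We also compute the phase boundary as a function of the tuning parameter, and show that $p-o(p)$ latent variables can be tolerated for all degrees up to nearly $\sqrt p$.
\end{abstract}

\section{Introduction}

Sparse Gaussian graphical models are a standard description of dependence in high dimensions. In applications such as movie ratings and stock returns, local dependence is overlaid with unobserved global effects. Integrating these out leaves a precision matrix that is the difference of a sparse matrix and a positive semidefinite matrix of rank $r$. \citet{cpw} estimate the two parts by a convex regularized maximum likelihood (ML) program, and \citet{meh} study the Frobenius error of the resulting sum.

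A basic question is how many latent variables this method can handle. The available theory rests on incoherence: the latent subspace must have small overlap with every sparse vector. This confines $r$ to a small fraction of $p$, and the fraction shrinks as the degree grows. Yet \citet{meh} simulate chain graphs with as many as $0.3p$ latent variables. Their error bounds concern only the sum, so they leave open whether the graph can still be found there.

In this paper we show that the method works far beyond the incoherent regime, and we locate the point where it stops. The relevant quantity is $m=p-r$, the number of directions untouched by the latent variables. If the latent subspace is uniformly random, the transition occurs at
\begin{equation}\label{eq:mstar}
m_*=\sqrt{8s\ell},\qquad \ell=\log(p^2/s),
\end{equation}
where $s$ is the number of edges. The constant is the same for all graphs of moderate degree, all edge signs and weights, and all strengths of the latent effects. A chain, for example, tolerates $p-(1+o(1))\sqrt{8p\log p}$ latent variables. By a parameter count, every method needs $m\gtrsim\sqrt s$, even if it is given the graph.

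Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Full proofs are in the Appendix. We write $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms, $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. Limits are taken as $p\to\infty$ along any sequence of graphs, and \emph{w.h.p.} means with probability tending to one. Constants $C,c>0$ never depend on $p$ or the graph.

\section{Background and Related Work}\label{sec:rel}

For a fixed support of degree $d$, the exact decomposition theorem of \citet{cspw} requires $r\lesssim p/d^2$. \citet{hkz} and \citet{cjsc} reach $r\lesssim p/d$. For random supports, \citet{clmw} allow $r\lesssim p/\log^2p$. The LVGGM guarantees of \citet{cpw}, and the recent robust version of \citet{ps}, also rely on incoherence. Sharp transitions for convex demixing were obtained by \citet{mt} and \citet{almt}. In their model one component is rotated by a random orthogonal map of the whole matrix space. An LVGGM has no such rotation.

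The closest work concerns the empty graph. If the sparse part is known to be diagonal, exact recovery amounts to fitting an ellipsoid through $p$ random points in $\R^m$ \citep{scpw}. \citet{hkpx}, \citet{tw} and \citet{bmmp} proved that $m\ge C\sqrt p$ suffices, and \citet{bm} obtained the constant $2$ for an approximate version. An unknown graph adds $s$ equalities and about $p^2/2$ inequalities to this problem. These determine our threshold, which neither uses nor implies the sharp constant for ellipsoid fitting. A square-root scaling also appears in \citet{dsbn}, who recover a sparse matrix from a two-sided sketch with known sketching matrices. Here the subspace is unknown.

Our proof borrows the golfing scheme of \citet{gross}, the iterated Khintchine argument of \citet{hp}, and inequalities of \citet{bbvh} and \citet{pv}.

\section{Problem Setup}\label{sec:setup}

\subsection{Latent Variable Gaussian Graphical Models}

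Let $J$ be the joint precision matrix of $p$ observed and $r$ latent centered Gaussian variables. The observed variables have precision matrix
\[
\Theta^*=S^*-L^*,\qquad S^*=J_{O,O},\qquad L^*=J_{O,L}J_{L,L}^{-1}J_{L,O}\succeq0 .
\]
Let $V=\ker L^*$, of dimension $m=p-r$. The \emph{signed graph} $A$ has entries $A_{ij}=\operatorname{sign}S^*_{ij}$ for $i\ne j$ and $A_{ii}=0$. It has $s$ edges and maximum degree $d$. Put $\Omega=\{(i,j):A_{ij}\neq0\text{ or }i=j\}$, and let $P_\Omega$ set the entries outside $\Omega$ to zero.

Given $A$ and $V$, a pair $(S^*,L^*)$ is \emph{admissible} if $S^*$ has signed graph $A$, $L^*\succeq0$ has kernel $V$, and $S^*-L^*\succ0$.

\subsection{Regularized ML Estimation}

Let $\widehat\Sigma$ be the sample covariance of $n$ independent observations. The estimator $(\widehat S,\widehat L)$ is any solution of
\begin{equation}\label{eq:ml}
\min_{L\succeq0,\ S-L\succ0}\ \ip{\widehat\Sigma}{S-L}-\log\det(S-L)+\lambda\|S\|_1+\mu\tr L,
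\end{equation}
where $\lambda,\mu>0$. Set
\[
\gamma=\frac{\lambda}{\lambda+\mu},\qquad F_\gamma(S)=\tr S+\gamma\sum_{i\ne j}|S_{ij}| .
\]
With $\Theta=S-L$, the penalty equals $(\lambda+\mu)F_\gamma(S)-\mu\tr\Theta$. Hence $\widehat S$ minimizes $F_\gamma$ over $S\succeq\widehat\Theta:=\widehat S-\widehat L$. Consistency is therefore governed by the population program
\begin{equation}\label{eq:pop}
\min\{F_\gamma(S):S\succeq\Theta^*\}.
\end{equation}
We say that \emph{recovery holds at $\gamma$} if, for every admissible pair,
\begin{equation}\label{eq:growth}
\|S-S^*\|_\infty\le C\,\big(F_\gamma(S)-F_\gamma(S^*)\big)\quad\text{for all }S\succeq\Theta^* .
\end{equation}
In particular, $S^*$ is then the unique solution of \eqref{eq:pop}. We say that \emph{recovery fails at $\gamma$} if there is no admissible pair for which $S^*$ solves \eqref{eq:pop}.

\section{Thresholds for ML LVGGM Estimation}\label{sec:main}

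We first reduce recovery to a feasibility problem. We then give the assumptions and state the main results.

\subsection{Dual Certificates}

The subdifferential of $F_\gamma$ at $S^*$ is
\[
\mathcal D_\gamma=\{Q=Q^T:\ Q_{ii}=1,\ \ Q_{ij}=\gamma A_{ij}\text{ on edges},\ \ |Q_{ij}|\le\gamma\text{ off }\Omega\}.
\]
A \emph{certificate} is a matrix $Q\in\mathcal D_\gamma$ with $Q\succeq0$ and range in $V$. Let $\mathcal U=\{\pm(e_ie_j^T+e_je_i^T)/2:1\le i,j\le p\}$.

\begin{lem}\label{lem:cert}
If no certificate exists, recovery fails at $\gamma$. If for every $U\in\mathcal U$ there is $Q\succeq0$ with range in $V$ and $Q-cU\in\mathcal D_\gamma$, then recovery holds at $\gamma$ with $C=1/c$.
\end{lem}

\begin{proof}
Program \eqref{eq:pop} is strictly feasible. If $S^*$ is optimal, it therefore has a multiplier $Q\in\mathcal D_\gamma$ with $Q\succeq0$ and $\ip{Q}{L^*}=0$, which is a certificate. For the second claim, let $S\succeq\Theta^*$. Then $\ip{Q}{S-S^*}=\ip{Q}{S-\Theta^*}\ge0$, so
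$F_\gamma(S)-F_\gamma(S^*)\ge\ip{Q-cU}{S-S^*}\ge-c\ip{U}{S-S^*}$. Maximize over $U$.
\end{proof}

\subsection{Assumptions on the Latent Subspace and the Graph}

\begin{assumption}[\textbf{Random Latent Subspace}]\label{as:V}
The signed graph $A$ is fixed, and $V$ is uniformly distributed among the $m$-dimensional subspaces of $\R^p$.
\end{assumption}

This holds when $J_{O,L}$ has i.i.d.\ centered Gaussian entries. It is the symmetric form of the random orthogonal model used by \citet{cspw}. Our conclusions hold simultaneously for all admissible pairs, so the edge weights and the action of $L^*$ on $V^\perp$ may be chosen after seeing $V$. The entries of $L^*$ may thus be as large as those of $S^*$, and the graph cannot in general be read off by thresholding $\Theta^*$.

\begin{assumption}[\textbf{Moderate Degree}]\label{as:d}
$s\ge p/2$ and $d^2\log^2p\le m_*$.
\end{assumption}

The first condition holds if there are no isolated vertices. For regular graphs the second allows degrees up to nearly $p^{1/3}$. Proposition~\ref{prop:deg} shows that it is necessary up to logarithms.

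We impose no condition on the Fisher information. In fact, Assumptions~1 and~2 of \citet{meh} cannot both hold as written. The four projected blocks in their Assumption~2 sum to the Fisher matrix, whose norm is at least their $\kappa^*_{\min}$, while each block is required to have norm below $\kappa^*_{\min}/400$.

\subsection{Thresholds and Error Bounds}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:V} and~\ref{as:d} hold, and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $r\le p-(1+\varepsilon)m_*$, then w.h.p.\ recovery holds at
$\gamma=\frac{3\pi}{4}\sqrt{\ell/((1+\varepsilon)m_*)}$, with $C$ depending only on $\varepsilon$.
\item[(b)] If $r\ge p-(1-\varepsilon)m_*$, then w.h.p.\ recovery fails at all $\gamma\ge0$ simultaneously.
\end{itemize}
\end{thm}

The same argument gives the whole phase boundary. Let $\tau(\varphi)=\frac1{2\pi}\int_{-2}^2\varphi(x)\sqrt{4-x^2}\,dx$. For $u>-2$ put $\varphi_u(x)=(x+u)_+$ and
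\[
\rho(u)=\frac{\sqrt{2\tau(\varphi_u^2)}}{\tau(\varphi_u)},\qquad
\alpha(u)=\frac{2\sqrt{\tau(\varphi_u^2)}}{\tau(x\varphi_u)} .
\]
The range of $\rho(\cdot)$ is $(\sqrt2,\infty)$. Since $\tau(x_+)=4/(3\pi)$ and $\tau(x_+^2)=1/2$, we have $\rho(0)=3\pi/4$ and $\alpha(0)=\sqrt8$.

\begin{thm}\label{thm:phase}
Suppose Assumptions~\ref{as:V} and~\ref{as:d} hold, $m/\sqrt{s\ell}\to\alpha$ and $\gamma\sqrt{m/\ell}\to\rho$, where $\alpha,\rho\in(0,\infty)$. If $\rho=\rho(u)$, then w.h.p.\ recovery holds at $\gamma$ when $\alpha>\alpha(u)$ and fails when $\alpha<\alpha(u)$. If $\rho\le\sqrt2$, then w.h.p.\ it fails.
\end{thm}

\begin{proof}[Proof sketch]
Write $V$ as the range of a Gaussian matrix $G$. A certificate has the form $GMG^T$ with $M\succeq0$, and its largest off-diagonal entries must sit on the edges. We take $M=f(H)$, where $f\ge0$ and $H\propto G^TAG$ has a semicircular spectrum. This raises each edge entry above a Gaussian background, with squared signal-to-noise ratio $\frac{m^2}{2s}\tau(xf)^2/\tau(f^2)$. The best choice is $f=x_+$, which gives $m^2/(4s)$. Once this exceeds $2\ell$, the constraints are violated only slightly.

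Two small independent groups of columns then remove the violations exactly. Each group adds a multiple of the identity to stay positive semidefinite, and each cancels the error that this causes in the other. For the converse, we show that no choice of $M$ can suppress the Gaussian background. The details are in Appendix~\ref{app:main}.
\end{proof}

Three comments help to place these theorems.
\begin{itemize}
\item Positive semidefinite matrices of rank $r$ form a manifold of codimension $m(m+1)/2$ in the symmetric matrices. If $m(m+1)/2<p+s$, a generic pair is thus not identifiable even when the graph is known. This is the count of \citet{led}, and $m_*$ exceeds it by a factor $O(\sqrt\ell)$.
\item The equation $m^2/4=2s\ell$ matches the statistical dimension of the $m\times m$ semidefinite cone with that of the $\ell_1$ descent cone. So the prediction of the fully rotated model \citep{almt} holds to leading order for every fixed graph of moderate degree.
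\item The tuning in Theorem~\ref{thm:main}(a) does not depend on $r$. It is much larger than the customary ratio $\lambda/\mu\asymp\sqrt{\log p/p}$, which fails once $m=o(p/\log p)$ by \eqref{eq:welch} below.
\end{itemize}

The threshold carries over to the estimator \eqref{eq:ml}.

\begin{cor}\label{cor:ml}
(a) Suppose recovery holds at $\gamma\in(0,1)$, and fix an admissible pair. Let $n\ge16p$, $\lambda=\gamma\nu$ and $\mu=(1-\gamma)\nu$, where $0<\nu\le\lambda_{\min}(\widehat\Sigma)/\sqrt{np}$. With probability at least $1-2e^{-p/2}$,
\[
\|\widehat S-S^*\|_\infty+\|\widehat L-L^*\|_\infty\le C\|\Theta^*\|_2\sqrt{p^3/n}.
\]
If all edge weights exceed twice this bound in magnitude, thresholding $\widehat S$ returns $A$.

(b) On the event of Theorem~\ref{thm:main}(b), every admissible pair has a neighborhood that contains no solution of \eqref{eq:ml}, for any data and any $\lambda,\mu$.
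\end{cor}

Part (a) needs no lower bound on the eigenvalues of $\Theta^*$ or on the nonzero eigenvalues of $L^*$. We do not claim that its power of $p$ is optimal. Our last result treats larger degrees.

\begin{prop}\label{prop:deg}
(a) Suppose Assumption~\ref{as:V} holds, $s\ge p/2$ and $d^2\log^2p>m_*$. If $m\ge d^2\log^3p$, then w.h.p.\ recovery holds at a deterministic $\gamma\asymp1/(d\log p)$.

(b) Suppose $A$ contains a clique on $d+1$ vertices with all signs negative. If $1/m>1/p+1/d^2$, then recovery fails for every $V$ and every $\gamma$.
\end{prop}

\section{Examples}\label{sec:ex}

The following are consequences of the asymptotic results. We report no simulations.

For the chain graph used by \citet{meh}, $m_*\sim\sqrt{8p\log p}$. Every fixed ratio $r/p<1$ is therefore eventually in the recoverable phase.

For a $d$-regular graph with $d=p^b$ and $b<1/3$, the threshold is $m_*\sim2\sqrt{(1-b)\,pd\log p}$. The method tolerates $p-o(p)$ latent variables, whereas the earlier fixed-support guarantees allow $O(p^{1-b})$.

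For disjoint cliques of degree $p^b$ with positive partial correlations, Proposition~\ref{prop:deg} gives a critical value $m=p^{2b+o(1)}$ when $1/3<b<1/2$. When $b>1/2$, recovery forces $r\le p^2/d^2=o(p)$. Thus $\sqrt p$ is, up to logarithms, the largest degree at which every graph tolerates $p-o(p)$ latent variables.

\section{Conclusions}\label{sec:con}

For a random latent subspace, regularized ML separates a graph of moderate degree from $p-(1+o(1))\sqrt{8s\log(p^2/s)}$ latent variables, and from no more. The optimal sample size near this threshold remains open, as does the threshold for anisotropic latent subspaces.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Gaussian Preliminaries}

A \emph{block of width $k$} is a $p\times k$ matrix with independent $N(0,1/k)$ entries. We realize $V$ as the span of $m$ independent Gaussian vectors, which we may rescale and group into blocks. Write $X_T$ for the rows of $X$ indexed by $T$, and put
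\[
\beta_k=\sqrt{\log p/k},\qquad \tn{R}_k=\|R\|_2+\|R\|_F/\sqrt k .
\]
When $s\ge p/2$ we have $|\Omega|\le4s$. Each row and column of $\Omega$ has at most $2d$ elements, so $\|P_\Omega R\|_2\le2d\|R\|_\infty$.

Let $X,Y$ be independent blocks of width $k$, with $c\sqrt p\le k\le p$. Each statement below holds with probability $1-O(p^{-10})$. They are standard consequences of Gaussian concentration, the Bernstein and Hanson--Wright inequalities, and nets \citep{ver}.
\begin{itemize}
\item[(G1)] For fixed $B$, both $\|BX\|_2$ and $\|X^TBY\|_2$ are at most $C\tn B_k$. So is $\|X^TBX\|_2$ if $B$ is symmetric with trace zero.
\item[(G2)] For fixed $b\in\R^p$, $\|XX^Tb-b\|_\infty\le C\beta_k|b|$.
\item[(G3)] For a row $x$ of $X$ and fixed $B,b$, we have $|x^TBx-k^{-1}\tr B|\le C\beta_k\|B\|_2$ and $|\ip xb|\le C\beta_k|b|$.
\item[(G4)] All rows have norm in $[1/2,2]$, and $\|X_T\|_2^2\le C(1+|T|\beta_k^2)$ for all $T$ simultaneously.
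\item[(G5)] Fix $T$. If $|T|\le k$, then $\|X_TX_T^T-I\|_2\le C\sqrt{(|T|+\log p)/k}$. If $|T|\ge k$, then $\|\frac k{|T|}X_T^TX_T-I\|_2\le C\sqrt{k/|T|}$.
\end{itemize}
We also use three published inequalities, with absolute constants.
\begin{itemize}
\item[(I1)] \citep{bbvh} If $W$ is an $N\times N$ matrix, $N\ge2$, with centered jointly Gaussian entries, then $\E\|W\|_2\le C(\sigma+v\log^{3/2}N)$. Here $\sigma^2=\max\{\|\E WW^T\|_2,\|\E W^TW\|_2\}$ and $v^2=\sup_{\|B\|_F=1}\Var\ip WB$.
\item[(I2)] \citep{tropp} For fixed $N_1\times N_2$ matrices $B_i$ and independent uniform signs $\epsilon_i$,
$\Pr(\|\sum\epsilon_iB_i\|_2\ge t)\le(N_1+N_2)e^{-t^2/2\sigma^2}$. Here $\sigma^2=\max\{\|\sum B_iB_i^T\|_2,\|\sum B_i^TB_i\|_2\}$.
\item[(I3)] \citep{pv} If $\Phi$ is a nonconstant, convex, square integrable function of a standard Gaussian vector, then $\Pr(\Phi\le\E\Phi-t\sqrt{\Var\Phi})\le e^{-ct^2}$ for $t>1$.
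\end{itemize}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:phase}}\label{app:main}

Assumption~\ref{as:d} and $s\le pd/2$ imply $s\le p^{4/3}$ for large $p$. Hence $\frac23\log p\le\ell\le\log 2p$ and $m_*=o(p)$. We need three lemmas, proved in the following sections. The first turns an approximate certificate into an exact one.

\begin{lem}[Rounding]\label{lem:round}
Let $s\ge p/2$ and $c_0\max\{\sqrt{s\log p},\,d^2\log^2p\}\le k\le p/24$. There is $C_0$, depending only on $c_0$, with the following property. Fix $\theta\in(0,1]$. Let $R$ be a deterministic symmetric matrix with $\tn R_k\le\theta/C_0$, and let $V'$ be the span of $24k$ independent standard Gaussian vectors. Then w.h.p., uniformly in $R$, for every $U\in\mathcal U$ there is $Q'\succeq0$ with range in $V'$ such that
\[
Q'-2\theta I-R-(\theta/C_0)U
\]
vanishes on $\Omega$ and has all entries bounded in magnitude by $C_0\theta\beta_k$.
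\end{lem}

For the other two lemmas, let Assumption~\ref{as:d} hold, and let $G$ be a block of width $q\asymp m_*$ with rows $g_i$. Define
\[
a=\sqrt{2s/q},\qquad H=G^TAG/a .
\]
Let $H_i$ be $H$ with $g_i$ replaced by zero. Note that $1/a\asymp\beta_q$ and $d/a\to0$.

\begin{lem}[Expansion]\label{lem:exp}
W.h.p.\ $\|H\|_2\le C$ and $\max_i\|H-H_i\|_2=o(1)$. For each continuous $\varphi$, $q^{-1}\tr\varphi(H)\to\tau(\varphi)$ in probability. For a fixed polynomial $f$, put $\xi_{ij}=g_i^Tf(H_i)g_j-\delta_{ij}q^{-1}\tr f(H_i)$. Then w.h.p., uniformly in $i,j$,
\begin{gather}
g_i^Tf(H)g_j=\delta_{ij}\,q^{-1}\tr f(H)+\xi_{ij}+\big(\tau(xf)A_{ij}+o(1)\big)/a,\label{eq:exp}\\
|\xi_{ij}|\le C/a,\qquad \sum_{\Omega}\xi_{ij}^2=o(q),\qquad |f(H_i)g_j|^2=\tau(f^2)+o(1).\label{eq:xi}
\end{gather}
\end{lem}

For $N\succeq0$, let $N^\flat$ be the part of its spectral decomposition with eigenvalues at most $\ell/\sqrt q$.

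\begin{lem}[Gaussian background]\label{lem:flat}
Fix $\eta\in(0,1)$. W.h.p., every $N\succeq0$ with $\|N\|_F\le2$ and $\max_{i\ne j}|g_i^TNg_j|\le1/q$ satisfies $\|N^\flat\|_F^2\le(1+\eta)/(2\ell)$.
\end{lem}

\paragraph{Recovery.} Let $\rho=\rho(u)$ and $\alpha>\alpha(u)$.

\emph{Step 1: constants.} Choose $w_0\in(\alpha(u)/\alpha,1)$, and then $v$ with
$1+w_0^2(\rho^2/2-1)<v<\rho^2/2$. Choose $\kappa>0$ so small that
\[
2v<(1-\kappa)\rho^2,\qquad \alpha(u)<w_0\,\alpha\sqrt{1-\kappa}.
\]
Put $q=\lfloor(1-\kappa)m\rfloor$ and $k=\lfloor\kappa m/24\rfloor$. Use $q$ of the vectors spanning $V$ for $G$, and $24k$ others for $V'$. Lemma~\ref{lem:round} applies with some $C_0$, and $\gamma\asymp1/a\asymp\beta_k$. Let $\vartheta=\sqrt{2\ell v/q}$. By the choice of $\kappa$, $\vartheta\le(1-4\eta)\gamma$ for some fixed $\eta>0$ and all large $p$. Fix $\theta\in(0,1]$ so small that
\[
C_0\theta\beta_k\le\eta\gamma,\qquad w:=\frac{(1+2\theta)\alpha(u)}{\alpha\sqrt{1-\kappa}}<w_0 .
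\]
Set $f^\circ=1-w+w\varphi_u/\tau(\varphi_u)>0$. Since $a\gamma\to\sqrt2\rho/(\alpha\sqrt{1-\kappa})$,
\[
\tau(f^\circ)=1,\qquad \tau(xf^\circ)=\frac{w\sqrt2\rho}{\alpha(u)}=(1+2\theta)\lim a\gamma,\qquad \tau((f^\circ)^2)=1+w^2\Big(\frac{\rho^2}2-1\Big)<v .
\]
For a small $\delta\in(0,\theta)$, chosen in Step 4, let $f$ be the square of a polynomial with $|f-f^\circ|\le\delta$ on $[-2,2]$ and $\tau(f^2)<v$.

Define $Q_0=Gf(H)G^T\succeq0$ and $b=q^{-1}\tr f(H)+2\theta$. W.h.p.\ $|b-1-2\theta|\le\delta+o(1)$, so $1\le b\le4$. Let $Q_1$ equal $b(I+\gamma A)$ on $\Omega$. Off $\Omega$, let $Q_1$ be $Q_0$ with its entries clipped to magnitude at most $(1-2\eta)\gamma$. We bound the residual $R=Q_1-Q_0-2\theta I$.

\emph{Step 2: the residual on $\Omega$.} By \eqref{eq:exp}, on $\Omega$,
\[
R_{ij}=\big(ab\gamma-\tau(xf)\big)A_{ij}/a-\xi_{ij}+o(1/a).
\]
Here $|ab\gamma-\tau(xf)|\le(1+\lim a\gamma)\delta+o(1)$ and $\|A\|_F/a=\sqrt q$. By \eqref{eq:xi}, $\|P_\Omega R\|_F\le(C_1\delta+o(1))\sqrt k$, with $C_1$ independent of $\delta$ and $f$. Also $\|P_\Omega R\|_2=O(d/a)=o(1)$.

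\emph{Step 3: the residual off $\Omega$.} For $j\ne i$ put $z_{ij}=(|\xi_{ij}|-\vartheta)_+$. By \eqref{eq:exp}, off $\Omega$ we have $|R_{ij}|\le z_{ij}$, and $R_{ij}\ne0$ implies $z_{ij}\ge\eta\gamma$.

Let $\mathcal E_i$ be the event that $\|f(H_i)\|_2\le C$, that $|f(H_i)g_j|^2\le v$ for all $j\neq i$, and that (G4) holds for the rows other than $g_i$. It does not depend on $g_i$, and w.h.p.\ all the $\mathcal E_i$ hold. Condition on the other rows, within $\mathcal E_i$. Each $\xi_{ij}$ is then centered Gaussian with variance at most $v/q$. A standard normal $Z$ satisfies $\E(|Z|-t)_+^2\le e^{-t^2/2}$, so
\[
\E_{g_i}\sum_{j\ne i}z_{ij}^2\le p\,\frac vq\,e^{-\ell}=\frac{vs}{pq}.
\]
Since $s/q=o(q)$, Markov's inequality gives $\|R-P_\Omega R\|_F^2=o(q)$ w.h.p.

Next let $\Psi_i=\max_{|T|\le q/\log p}(\sum_{j\in T}z_{ij}^2)^{1/2}$, where $i\notin T$. On $\mathcal E_i$ this is a $C$-Lipschitz function of $g_i$, with mean at most $\sqrt{vd/q}$. Gaussian concentration gives $\Psi_i\le C\sqrt d\,\gamma$ for all $i$ w.h.p. Because $d=o(q/\log p)$, each row has at most $Cd$ indices with $z_{ij}\ge\eta\gamma$. Each $z_{ij}$ is $O(1/a)$. The symmetric matrix $R-P_\Omega R$ thus has absolute row sums $O(d/a)$, and its spectral norm is $o(1)$.

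\emph{Step 4: rounding.} Take $\delta<\theta/(2C_0C_1)$. Then $\tn R_k\le\theta/C_0$ w.h.p., and $R$ is independent of $V'$. For $U\in\mathcal U$ take $Q'$ from Lemma~\ref{lem:round} and set $Q=Q_0+Q'$. This matrix is positive semidefinite with range in $V$. The matrix $Q-(\theta/C_0)U$ equals $b(I+\gamma A)$ on $\Omega$. Its other entries have magnitude at most $(1-\eta)\gamma\le b\gamma$. Dividing by $b$ and applying Lemma~\ref{lem:cert} proves recovery in Theorem~\ref{thm:phase}.

These matrices remain valid when $V$ is enlarged. Applying the construction with $u=0$ to the first $\lceil(1+\varepsilon)m_*\rceil$ spanning vectors proves Theorem~\ref{thm:main}(a).

\paragraph{Failure.} Every certificate has trace $p$ and rank at most $m$. Hence
\begin{equation}\label{eq:welch}
p^2/m\le\|Q\|_F^2\le p+p^2\gamma^2 .
\end{equation}
Let $m/\sqrt{s\ell}\to\alpha$, and take $q=m$ and $V=\operatorname{range}G$. We work on the events of (G5) and Lemmas~\ref{lem:exp} and~\ref{lem:flat}, none of which involves $\gamma$. Suppose $Q=GMG^T$ is a certificate, with $M\succeq0$. Since $m=o(p)$, \eqref{eq:welch} gives $\gamma>0$ and $\|Q\|_F\le(1+o(1))p\gamma$. Also $G^TG=(p/m)(I+o(1))$ in spectral norm, and $\ip AQ=2s\gamma$. So $N=M/(\gamma m)$ satisfies
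\[
\|N\|_F\le2,\qquad \max_{i\ne j}|g_i^TNg_j|\le\frac1m,\qquad \tr N=\frac{1+o(1)}\gamma,\qquad \ip HN=a .
\]
Moreover $\tr(N-N^\flat)\le\|N\|_F^2\sqrt m/\ell=o(a)$. As $\|H\|_2\le C$, for fixed $u$ we obtain
\[
(1-o(1))a+\frac{(1+o(1))u}{\gamma}\le\ip{H+uI}{N^\flat}\le\|\varphi_u(H)\|_F\|N^\flat\|_F
\le(1+o(1))\sqrt{\frac{(1+\eta)\,m\,\tau(\varphi_u^2)}{2\ell}} .
\]
Divide by $\sqrt{m/\ell}$. Since $\eta$ is arbitrary, w.h.p.\ no certificate exists if, for some $u$,
\begin{equation}\label{eq:fail}
\frac{\sqrt2}\alpha+\frac u\rho>\sqrt{\frac{\tau(\varphi_u^2)}2}=\frac{\sqrt2}{\alpha(u)}+\frac u{\rho(u)} .
\end{equation}
The equality uses $\tau(\varphi_u^2)=\tau(x\varphi_u)+u\tau(\varphi_u)$. Condition \eqref{eq:fail} holds if $\rho=\rho(u)$ and $\alpha<\alpha(u)$. If $\rho\le\sqrt2$ it holds for large $u$, because $\tau(\varphi_u^2)=1+u^2$ for $u\ge2$. This completes Theorem~\ref{thm:phase}.

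For $u=0$ the parameter $\gamma$ drops out, so $\alpha<\sqrt8$ excludes certificates for all $\gamma$ at once. To obtain Theorem~\ref{thm:main}(b), enlarge $V$ by independent Gaussian vectors to dimension $\lfloor(1-\varepsilon)m_*\rfloor$. \qed

\section{Proof of Lemma~\ref{lem:round}}

Here constants depend only on $c_0$, and we drop the subscript $k$. The hypotheses give
\begin{equation}\label{eq:small}
\sqrt s/k+d\beta\le C\log^{-1/2}p,\qquad d/k\le Cp^{-1/4}.
\end{equation}

\paragraph{The Gram matrix.} Let $X,Y$ be independent blocks of width $k$, with rows $x_i,y_j$. Define $\mathcal A:\R^{k\times k}\to\R^\Omega$ by $\mathcal A(M)=P_\Omega(XMY^T)$. Its adjoint is $\mathcal A^*(R)=X^TRY$. We claim that $K=\mathcal A\mathcal A^*$ satisfies
\begin{equation}\label{eq:gram}
\|K-I\|_2\le\log^{-1/3}p\quad\text{w.h.p.}
\end{equation}

Let $\Omega_i=\{j:(i,j)\in\Omega\}$ and $D=\operatorname{diag}(|\Omega_i|)$. By (G1) and (G5), we may condition on $Y$ with
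\[
\|Y^TDY\|_2\le C(d+s/k),\qquad \max_i\|Y_{\Omega_i}Y_{\Omega_i}^T-I\|_2\le Cp^{-1/8}.
\]
Let $Z$ be the matrix with rows $x_i\otimes y_j$, $(i,j)\in\Omega$. It is linear in $X$, and $K=ZZ^T$. The mean $\E K$ is block diagonal with blocks $Y_{\Omega_i}Y_{\Omega_i}^T$. Build $Z'$ from an independent copy $X'$ of $X$. The pair $(Z\pm Z')/\sqrt2$ has the same law as $(Z,Z')$, so
\[
\E\|K-\E K\|_2\le\E\|ZZ^T-Z'Z'^T\|_2\le2\,\E\|ZZ'^T\|_2 .
\]
Given $X'$, the matrix $W=ZZ'^T$ is centered Gaussian. We compute the parameters in (I1), writing $\omega^2=(d+s/k)/k$.
\begin{itemize}
\item We have $\E Z^TZ=k^{-1}I\otimes Y^TDY$. Hence $\|\E W^TW\|_2\le C\omega^2\|Z'\|_2^2$.
\item The matrix $\E WW^T$ is block diagonal, with blocks
$k^{-1}Y_{\Omega_i}\big(\sum_{(h,j)\in\Omega}|x_h'|^2y_jy_j^T\big)Y_{\Omega_i}^T$.
Row $(h,h)$ of $Z'$ shows that $|x_h'|\le2\|Z'\|_2$. Hence $\|\E WW^T\|_2\le C\omega^2\|Z'\|_2^2$.
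\item The coefficient matrices of the entries of $X$ in $Z$ have disjoint supports and squared Frobenius norm at most $Cd$. Hence $\Var\ip WB=\Var\ip Z{BZ'}\le C(d/k)\|Z'\|_2^2\|B\|_F^2$.
\end{itemize}
By (I1) and \eqref{eq:small},
\[
\E\|K-\E K\|_2\le\frac{C\,\E\|Z'\|_2}{\sqrt{\log p}}\le\frac{C\,(2+\E\|K-\E K\|_2)^{1/2}}{\sqrt{\log p}} .
\]
So the left side is $O(\log^{-1/2}p)$, and Markov's inequality gives \eqref{eq:gram}.

\paragraph{Exact interpolation.} Let $\Gamma=[X_1,Y_1,\dots,X_6,Y_6]$ consist of twelve independent blocks of width $k$. Let $\mathcal G$ be the event that \eqref{eq:gram} holds for all six pairs, that all rows of all blocks have norm at most $2$, and that $\|X_6^TDX_6\|_2$ and $\|Y_6^TDY_6\|_2$ are at most $C(d+s/k)$. It holds w.h.p.

We claim that for each fixed symmetric $R$, on $\mathcal G$ and outside an event of probability $O(p^{-3})$, there is a symmetric $M$ with
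\begin{equation}\label{eq:interp}
\|M\|_2\le C\tn R,\qquad P_\Omega(\Gamma M\Gamma^T-R)=0,\qquad \|\Gamma M\Gamma^T-R\|_\infty\le C\beta\tn R .
\end{equation}

Start from $R_0=R$. For $t=1,\dots,5$ set
\[
M_t=X_t^TR_{t-1}Y_t,\qquad E_t=R_{t-1}-X_tM_tY_t^T,\qquad R_t=P_\Omega E_t .
\]
The matrix $R_{t-1}$ is independent of $(X_t,Y_t)$, so (G1) gives $\|M_t\|_2\le C\tn{R_{t-1}}$. Let $B=R_{t-1}Y_tY_t^T$. By (G2), $\|B-R_{t-1}\|_\infty\le C\beta\|R_{t-1}\|_2$. By (G1), the columns of $B$ have norm at most $C\tn{R_{t-1}}$. Applying (G2) to $X_t$ and these columns gives
\[
\|E_t\|_\infty\le C\beta\tn{R_{t-1}},\qquad \|R_t\|_2\le Cd\beta\tn{R_{t-1}} .
\]
On $\mathcal G$ we have $\|R_1\|_F\le\|R\|_F+2\|M_1\|_F\le C\sqrt k\,\tn R$, and hence $\tn{R_1}\le C\tn R$. For $t\ge2$, $R_t=(I-K_t)R_{t-1}$, so $\tn{R_t}\le C\log^{-1/3}p\,\tn{R_{t-1}}$. It follows that $\tn{R_4}\le C\tn R/\log p$ and
\begin{equation}\label{eq:R5}
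\|R_5\|_\infty\le C\beta\tn R/\log p .
\end{equation}

With the sixth pair, whose index we now omit, solve exactly:
\[
M_6=\mathcal A^*K^{-1}R_5=\sum_{\Omega}(R_5)_{ij}T_{ij},\qquad T_{ij}=\mathcal A^*K^{-1}e_{(i,j)} .
\]
On $\mathcal G$, every $B\in\R^{k\times k}$ satisfies
\begin{equation}\label{eq:bessel}
\sum_\Omega\ip{T_{ij}}B^2=\|K^{-1}\mathcal AB\|_F^2\le4\|\mathcal AB\|_F^2\le8\|B\|_F^2 .
\end{equation}
In particular $\|T_{ij}\|_F\le3$. For a unit vector $z$, apply the first inequality to $B=ze_h^T$ and sum over $h$. This gives
\[
\sum_\Omega|T_{ij}^Tz|^2\le4\sum_\Omega\ip{x_i}z^2|y_j|^2\le C(d+s/k).
\]
The same bound holds for $\sum_\Omega|T_{ij}z|^2$.

Multiply the rows $x_i$ and $y_j$ by independent uniform signs $\epsilon_i$ and $\epsilon_j'$. This preserves their law, the event $\mathcal G$, and their independence from $R_5$. It replaces $T_{ij}$ by $\epsilon_i\epsilon'_jT_{ij}$.

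For fixed matrices $B_{ij}$ of size at most $p\times p$, apply (I2) to $\sum\epsilon_i\epsilon_j'B_{ij}$ in the signs $\epsilon$. Its parameter $\sigma$ is the larger norm of the row and column concatenations of the matrices $\sum_j\epsilon_j'B_{ij}$. Apply (I2) in $\epsilon'$ to each concatenation. With probability $1-O(p^{-5})$ we get
\[
\Big\|\sum\epsilon_i\epsilon_j'B_{ij}\Big\|_2\le C\log p\,\max\Big\{\Big\|\sum B_{ij}B_{ij}^T\Big\|_2^{1/2},\ \Big\|\sum B_{ij}^TB_{ij}\Big\|_2^{1/2},\ \big\|(\|B_{ij}\|_2)_{i,j}\big\|_2\Big\},
\]
where the last term bounds the norms of both block matrices $(B_{ij})_{i,j}$ and $(B_{ji})_{i,j}$.

Take $B_{ij}=(R_5)_{ij}T_{ij}$ on $\Omega$ and zero elsewhere. By \eqref{eq:R5} and \eqref{eq:small},
\[
\|M_6\|_2\le C\log p\,\|R_5\|_\infty\big(d+\sqrt{s/k}\big)\le C\tn R .
\]
For each position $(h,h')$, take instead the scalars $B_{ij}=(R_5)_{ij}\ip{T_{ij}}{x_hy_{h'}^T}$. By \eqref{eq:bessel} and a union bound, $\|X_6M_6Y_6^T\|_\infty\le C\log p\,\|R_5\|_\infty\le C\beta\tn R$.

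Finally, the matrix
\[
\sum_{t\le6}X_tM_tY_t^T-R=(X_6M_6Y_6^T-R_5)-\sum_{t\le5}(E_t-P_\Omega E_t)
\]
vanishes on $\Omega$ and has entries $O(\beta\tn R)$. Symmetrizing gives \eqref{eq:interp}, where $M$ is block diagonal with blocks $\frac12\left(\begin{smallmatrix}0&M_t\\M_t^T&0\end{smallmatrix}\right)$.

\paragraph{Restoring positivity.} Write $V'$ as the span of two independent copies $\Gamma,\Gamma'$. Put $\Pi=\Gamma\Gamma^T/12-I$, and define $\Pi'$ likewise. The entries of $\Pi$ have second moment $O(1/k)$ and are all $O(\beta)$ w.h.p. By \eqref{eq:small} and Markov's inequality, $\tn{P_\Omega\Pi}=o(1)$ w.h.p., and the same holds for $\Pi'$.

Apply \eqref{eq:interp} with $\Gamma$ to the target $R+(\theta/C_0)U-\theta P_\Omega\Pi'$, obtaining $M$. Apply it with $\Gamma'$ to the target $-\theta P_\Omega\Pi$, obtaining $M'$. Each target is independent of the blocks that interpolate it, and a union bound covers all $U$. Set
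\[
Q'=\Gamma\big(\tfrac\theta{12}I+M\big)\Gamma^T+\Gamma'\big(\tfrac\theta{12}I+M'\big)\Gamma'^T .
\]
Both targets have $\tn{\cdot}$-norm at most $3\theta/C_0+o(1)$. For large $C_0$ this gives $\|M\|_2,\|M'\|_2\le\theta/12$, so $Q'\succeq0$. On $\Omega$, the terms $\theta\Pi$ and $\theta\Pi'$ cancel, leaving $Q'=2\theta I+R+(\theta/C_0)U$. Off $\Omega$, the discrepancy is at most $C\theta\beta\le C_0\theta\beta$. \qed

\section{Proof of Lemma~\ref{lem:exp}}

By (G1), $\|H\|_2\le C(d+a)/a\le C$. Let $w_i=\sum_jA_{ij}g_j$, which is independent of $g_i$. W.h.p.\ $|g_i|\le2$ and $|w_i|\le2\sqrt d$ for all $i$. Then
\[
H-H_i=(g_iw_i^T+w_ig_i^T)/a,\qquad \|H-H_i\|_2=O(\sqrt d/a).
\]
Put $\hat\tau_h=q^{-1}\tr H^h$. For fixed $h$, the following estimates hold w.h.p., uniformly in $i,j$. By (G3), conditionally on the rows other than $g_i$,
\[
g_i^TH_i^hg_i=\hat\tau_h+o(1),\qquad g_i^TH_i^hw_i=O(\sqrt d/a)=o(1).
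\]
For $j\ne i$, replacing $H_i$ by $H_j$ changes $w_i^TH_i^hg_j$ by $O(d/a)=o(1)$. Both $H_j$ and $w_i-A_{ij}g_j$ are independent of $g_j$. So (G3) gives
\[
w_i^TH_i^hg_j=A_{ij}\hat\tau_h+o(1).
\]
By the previous display this also holds for $j=i$. Now use
\[
H^t=H_i^t+\sum_{h+h'=t-1}H_i^h(H-H_i)H_i^{h'}+O(d/a^2),
\]
with the error in spectral norm. Since $d/a^2=o(1/a)$,
\begin{equation}\label{eq:power}
g_i^TH^tg_j=g_i^TH_i^tg_j+\frac1a\Big(A_{ij}\sum_{h+h'=t-1}\hat\tau_h\hat\tau_{h'}+o(1)\Big).
\end{equation}

For any fixed polynomial $f$, (G3) gives $|\xi_{ij}|\le C/a$. The second moment of $\xi_{ij}$ over $g_i$ is $O(1/q)$ whenever $\|H_i\|_2\le C$ and, for $j\ne i$, $|g_j|\le2$. As $s/q=o(q)$, Markov's inequality gives $\sum_\Omega\xi_{ij}^2=o(q)$ w.h.p.

Multiply \eqref{eq:power} by $A_{ij}/(aq)$ and sum over $i,j$. The left side becomes $\hat\tau_{t+1}$. By Cauchy--Schwarz and the last bound with $f=x^t$, the first term on the right contributes at most $\sqrt{2s}\,o(\sqrt q)/(aq)=o(1)$. Since $a^2q=2s$,
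\[
\hat\tau_{t+1}=\sum_{h+h'=t-1}\hat\tau_h\hat\tau_{h'}+o(1),\qquad \hat\tau_0=1 .
\]
This is the recursion for the semicircle moments, so $\hat\tau_t\to\tau(x^t)$ in probability. Because $\|H\|_2\le C$, polynomial approximation extends the convergence to continuous functions.

The sum in \eqref{eq:power} therefore tends to $\tau(x^{t+1})$. The matrix $f(H)-f(H_i)$ has bounded rank and norm, so its trace divided by $q$ is $o(1/a)$. Linearity now gives \eqref{eq:exp}. Finally, $|f(H_i)g_j|^2=g_j^Tf(H_j)^2g_j+o(1)=\tau(f^2)+o(1)$ by (G3). \qed

\section{Proof of Lemma~\ref{lem:flat}}

Let $\mathcal N$ be the set of $N\succeq0$ with $\|N\|_F\le2$ and $\|N^\flat\|_F^2>(1+\eta)/(2\ell)$. It contains a $1/p$-net in Frobenius norm of size at most $(5p)^{q^2}=\exp(O(s\log^2p))$. Put $t=1+4q/p=1+o(1)$. Since all $|g_i|\le2$ w.h.p., it suffices to show that w.h.p.\ no net point satisfies $\max_{i\ne j}|g_i^TNg_j|\le t/q$.

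Let $\mathcal J$ consist of the first $\lfloor p/2\rfloor$ indices. Condition on $G_{\mathcal J}$ satisfying (G4) and (G5), and fix a net point $N$. For $i\notin\mathcal J$, the vector $z=\sqrt q\,g_i$ is standard Gaussian. Let $\pi_N$ be the probability that $|\ip z{\sqrt qNg_j}|\le t$ for all $j\in\mathcal J$.

The vectors $N^\flat z$ and $(N-N^\flat)z$ are independent. By Anderson's inequality, translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Therefore
\[
\pi_N\le\Pr\big(|\ip z{y_j}|\le t\text{ for all }j\in\mathcal J\big),\qquad y_j=\sqrt q\,N^\flat g_j .
\]
We have $|y_j|\le2\ell$. By (G5), the average of $|y_j|^2$ over $\mathcal J$ is at least $(1-o(1))\|N^\flat\|_F^2$. So the set
\[
\mathcal J'=\{j\in\mathcal J:|y_j|^2\ge(1+\eta/2)/(2\ell)\}
\]
has at least $cp/\ell^3$ elements. Put $\bar y_j=y_j/|y_j|$ and $\vartheta^2=2\ell(1-\eta/4)$, and define
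\[
\Phi(z)=\Big(\sum_{j\in\mathcal J'}\big(|\ip z{\bar y_j}|-\vartheta\big)_+^2\Big)^{1/2}.
\]
For large $p$ we have $t/|y_j|\le\vartheta$ on $\mathcal J'$, so $\pi_N\le\Pr(\Phi=0)$. The function $\Phi$ is the distance from a linear image of $z$ to a cube. It is thus convex and Lipschitz.

Let $\chi=|\mathcal J'|e^{-\vartheta^2/2}\ge c\,\ell^{-3}(s/p)\,p^{\eta/6}$. Direct integration gives $\E\Phi^2\ge c\chi/\vartheta^3$. The set $T(z)=\{j\in\mathcal J':|\ip z{\bar y_j}|>\vartheta\}$ has expected size at most $\chi$. Almost everywhere, $|\nabla\Phi(z)|$ is at most the spectral norm of the matrix with rows $\bar y_j$, $j\in T(z)$. Using $|y_j|^{-2}\le2\ell$, $\|\sqrt qN^\flat\|_2\le\ell$ and (G4),
\[
|\nabla\Phi(z)|^2\le C\ell^3\big(1+|T(z)|\,\ell/q\big).
\]
The Gaussian Poincar\'e inequality gives $\Var\Phi\le C\ell^3(1+\chi\ell/q)$. Hence
\[
\frac{\E\Phi^2}{\Var\Phi}\ge c\,\ell^{-6}\min\{\chi,q\}\to\infty .
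\]
Since $(\E\Phi)^2=\E\Phi^2-\Var\Phi$, inequality (I3) yields $\pi_N\le\exp(-c\,\ell^{-6}\min\{\chi,q\})$.

There are at least $p/2$ independent rows outside $\mathcal J$. Also $p\chi\ge cs\,p^{\eta/6}\ell^{-3}$ and $pq\ge cs\,p^{1/3}$. The probability that all these rows satisfy the constraints is therefore at most $\exp(-s\,p^{\eta/7})$ for large $p$. A union bound over the net finishes the proof. \qed

\section{Proof of Corollary~\ref{cor:ml}}

(a) With probability at least $1-2e^{-p/2}$, the eigenvalues of $\Theta^{*1/2}\widehat\Sigma\Theta^{*1/2}$ lie between $(1\pm2\sqrt{p/n})^2$. On this event $\|\widehat\Sigma^{-1}-\Theta^*\|_2\le C\|\Theta^*\|_2\sqrt{p/n}$.

Write \eqref{eq:ml} in the variables $(S,\Theta)$, with constraint $S\succeq\Theta$. The optimality conditions give
$\widehat\Theta^{-1}=\widehat\Sigma+\nu\widehat Q-\mu I$, where $\widehat Q\succeq0$ has unit diagonal. Thus
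\[
\|\widehat\Theta^{-1}-\widehat\Sigma\|_2\le\nu p\le\lambda_{\min}(\widehat\Sigma)\sqrt{p/n},
\]
and so $\zeta:=\|\widehat\Theta-\Theta^*\|_2\le C\|\Theta^*\|_2\sqrt{p/n}$.

Since $S^*+\zeta I\succeq\widehat\Theta$, we have $F_\gamma(\widehat S)\le F_\gamma(S^*)+p\zeta$. Since $\widehat S+\zeta I\succeq\Theta^*$, inequality \eqref{eq:growth} gives $\|\widehat S+\zeta I-S^*\|_\infty\le2Cp\zeta$. Both bounds follow, using $\widehat L=\widehat S-\widehat\Theta$.

(b) Suppose solutions $(\widehat S_t,\widehat L_t)$ converge to $(S^*,L^*)$. Pass to a subsequence along which $\gamma_t\to\gamma\in[0,1]$, and put $\zeta_t=\|\widehat\Theta_t-\Theta^*\|_2$. For any $S\succeq\Theta^*$ we have $S+\zeta_tI\succeq\widehat\Theta_t$, so $F_{\gamma_t}(\widehat S_t)\le F_{\gamma_t}(S)+p\zeta_t$. In the limit $S^*$ solves \eqref{eq:pop}, contradicting Theorem~\ref{thm:main}(b). \qed

\section{Proof of Proposition~\ref{prop:deg}}

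(a) Here $d^2\le m\le p$, so $s\le p^{3/2}$ and $\ell\asymp\log p$. Put $k=\lfloor d^2\log^3p/24\rfloor$, which is at least $m_*\log p/25$ for large $p$. Lemma~\ref{lem:round} applies with $c_0=1$. Take $\theta=1/2$, $\gamma=C_0\beta_k$ and $R=\gamma A$. Then $\tn R_k\le\gamma(d+\sqrt{2s/k})=o(1)$. The lemma gives $Q'-U/(2C_0)\in\mathcal D_\gamma$ for every $U\in\mathcal U$, and Lemma~\ref{lem:cert} applies.

(b) On the clique, a certificate equals $(1+\gamma)I-\gamma\mathbf 1\mathbf 1^T$. Positive semidefiniteness forces $\gamma\le1/d$. Then \eqref{eq:welch} gives $1/m\le1/p+1/d^2$, contrary to the hypothesis. \qed

\end{document}
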